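\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\yh}{\widehat{y}}
\newcommand{\lh}{\widehat{\lambda}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Reg}{Reg}

\title{Near-Minimax Synthetic Control for a Given Donor Panel:\\
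Dense and Sparse Weights under a Random Treatment Date}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how closely a feasible synthetic control can approach the best weights chosen in hindsight, on the donor panel that the analyst actually has. The treatment date is uniformly random, the donors are observed throughout, and the treated unit's untreated outcomes follow no model: they are only bounded by $M$, either uniformly or in root mean square. Let $\beta M$ be the largest absolute outcome that the admissible weights can produce. For weights in an $L_\infty$ ball, a ridge rule with one penalty per donor attains the minimax regret within a factor $1.4(1+\beta+\beta^2)$ under the mean-square bound, and within $1.4(4+5\beta)^2$ under the uniform bound. This holds for each donor matrix, however many donors or periods it has. For uniformly bounded outcomes and $\beta\le1$, we also determine and attain, within an absolute constant, the minimax regret of every compact convex weight set that can produce the zero path. After centering, this includes the classical simplex. Finally, if the weights have an $L_1$ budget and each is capped at $\kappa$ times an equal share of it, the worst-case cost of passing from bounded to finite-variance outcomes is a factor of exact order $\sqrt\kappa$, again for $\beta\le1$.
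\end{abstract}

\section{Introduction}

Evaluating a policy requires an estimate of what would have happened without it. The synthetic control (SC) method of \citet{abadie2010} builds this counterfactual as a weighted combination of untreated units, the donors. Its many variants, and Difference-in-Differences (DID) itself, differ mainly in the weights they allow \citep{doudchenko2016}. Classical SC tends to use a few donors, whereas DID uses all of them equally.

\citet{wang2025} make this contrast the center of their analysis. They argue that sparse weights are fragile, particularly when outcomes are volatile, and propose penalizing the $L_\infty$ norm of the weights, alone or together with the $L_1$ norm. Their theory, which builds on \citet{li2020}, holds the number of donors $J$ fixed and lets the number of periods grow in a correctly specified linear model. They leave short panels open. \citet{liao2025} obtain dense weights with many donors under a factor model. These results do not say how well dense weights can be learned from a given panel, which estimator achieves that accuracy, or in what sense dense weights are more robust than sparse ones.

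We study these questions in the design-based framework of \citet{chen2023}; see also \citet{bottmer2024}. Chen observed that when the treatment date is uniform over $T$ periods, the mean squared error of an SC estimate equals the average loss of a sequential forecaster. It therefore splits into the error of the best weights in hindsight and $1/T$ times a \emph{regret}. He bounded the regret of classical SC by a multiple of $J\log(JT)$ on bounded panels, and also treated regularized versions. Such bounds describe the worst panel. An analyst, however, sees the donors' outcomes before and after treatment, and can tailor the method to them. We therefore seek the minimax regret \emph{for each fixed donor matrix}.

Suppose the treated unit's untreated outcomes are bounded by $M$, uniformly or in root mean square, and admissible synthetic outcomes are bounded by $\beta M$. The leading case is $\beta\le1$. It holds when the donors are bounded by $M$ and the absolute weights sum to at most one.

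Our first result concerns the $L_\infty$ ball. We show that the minimax regret equals the value of an explicit log-determinant program, up to a factor that depends only on $\beta$. Under the mean-square bound the factor is below $1.4(1+\beta+\beta^2)$. The program returns one ridge penalty per donor, and the resulting linear rule attains the bound. We need no stationarity, factor model, rank condition or relation between $J$ and $T$. The proof rests on a sharp determinant inequality for the set of paths that $L_\infty$-bounded weights generate.

Our second result concerns general weighting schemes. For uniformly bounded outcomes and $\beta\le1$, we treat every compact convex weight set that can produce the zero path. This includes the simplex of \citet{abadie2010} once outcomes are measured relative to the donor average. The minimax regret equals the logarithm of a single integral up to an absolute constant, and an explicit nonlinear rule attains this order.

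Our third result measures fragility. Give the weights an $L_1$ budget and cap each at $\kappa$ times an equal share, so that $\kappa=1$ is fully dense and $\kappa=J$ permits a single donor. For $\beta\le1$, allowing finite-variance outcomes in place of bounded ones multiplies the minimax regret by at most a constant times $\sqrt\kappa$, and some donor matrices attain this order. This supports the case that \citet{wang2025} make for dense weights. The guarantee does not pass to their $L_\infty$-penalized estimator. Without an intercept, and with any tuning based on pre-treatment data, it can have a non-vanishing error on short panels that equal weights fit almost exactly.

The closest earlier work is in sequential prediction. Our ridge rule and its upper bound are those of \citet{vovk2001} and \citet{azoury2001}; our contribution is the choice of penalties and the matching lower bounds. \citet{bartlett2015} solve the fixed-design game for unconstrained weights under a condition on the design. The lower bounds of \citet{gerchinovitz2014} and \citet{gaillard2019} concern worst-case designs. \citet{rakhlin2014} bound the regret of general classes above and below by complexities that involve a supremum over predictable sequences, and our nonlinear rule follows their relaxation method. For logarithmic loss, \citet{mourtada2023} expresses the minimax regret of Gaussian models through intrinsic volumes, using the distribution of \citet{shtarkov1987}. That distribution is the starting point of our lower bounds.\footnote{A separate literature studies linear estimators in correctly specified Gaussian models. Over a box they are minimax within a constant for orthogonal designs \citep{donoho1990}, and \citet{juditsky2018} prove a logarithmic factor for general designs. That criterion differs from regret against hindsight, and we do not use those results.}

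Section~\ref{sec:method} describes the setting and the estimator, and Section~\ref{sec:imp} its computation. Section~\ref{sec:theory} states the main theorems. Section~\ref{sec:comp} examines the $L_\infty$-penalized estimator, and Section~\ref{sec:disc} discusses limitations. Proofs not given in the text are in the appendices.

\section{Method}\label{sec:method}

There are $T$ periods, one treated unit and $J$ donors. The donors' outcomes form a fixed $T\times J$ matrix $Y$, with rows $Y_t$ and columns $z_j$. We assume that no column is zero. The treated unit's potential outcomes without treatment are $y=(y_1,\dots,y_T)^\top$. Treatment begins at date $\tau=T_0+1$. We observe $y_t$ for $t<\tau$ and $y_t+\delta_t$ for $t\ge\tau$, where $\delta_t$ is the treatment effect.

\begin{assumption}\label{as:date}
The date $\tau$ is uniform on $\{1,\dots,T\}$ and independent of $y$. The whole matrix $Y$ is observed and is unaffected by treatment.
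\end{assumption}

A \emph{rule} specifies, for each $t$, a counterfactual $\yh_t$ as a measurable function of $Y$ and $y_1,\dots,y_{t-1}$.\footnote{By Jensen's inequality, randomized rules offer no advantage.} Its estimate of the effect is $\widehat\delta_\tau=(y_\tau+\delta_\tau)-\yh_\tau$. For a compact convex weight set $\Omega\subset\RR^J$, define
\begin{equation}\label{eq:reg}
\Reg(y)=\sum_{t=1}^T(y_t-\yh_t)^2-\min_{\omega\in\Omega}\|y-Y\omega\|^2,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Assumption~\ref{as:date} gives the identity of \citet{chen2023}:
\begin{equation}\label{eq:mse}
\EE(\widehat\delta_\tau-\delta_\tau)^2
=\frac1T\,\EE\min_{\omega\in\Omega}\|y-Y\omega\|^2+\frac1T\,\EE\Reg(y).
\end{equation}
The first term is the error of an oracle that picks weights in $\Omega$ knowing all of $y$. Only the second term depends on the rule.

Fix a scale $M>0$. We consider two minimax regrets,
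\[
R_\infty=\inf_{\text{rules}}\ \sup_{y\in[-M,M]^T}\Reg(y),
\qquad
R_2=\inf_{\text{rules}}\ \sup_{\max_t\EE y_t^2\le M^2}\EE\Reg(y).
\]
The second supremum runs over all joint distributions of $y$ with the stated moments. It allows heavy tails, breaks and arbitrary serial dependence. Clearly $R_\infty\le R_2$, and both depend on $Y$, $\Omega$ and $M$. We also write
\[
\beta=\frac1M\max_{t}\max_{\omega\in\Omega}|Y_t\omega| .
\]
All outcomes may be measured relative to a known reference path. Subtracting the donor average in each period, for instance, removes a common trend and makes the zero path the equal-weight counterfactual.

\subsection{Donor-Specific Ridge Penalties}

For $b>0$ and $1\le\kappa\le J$, let
\begin{equation}\label{eq:class}
\Omega_\kappa=\{\omega\in\RR^J:\ \|\omega\|_\infty\le b,\ \|\omega\|_1\le Jb/\kappa\}.
\end{equation}
Then $\Omega_1$ is an $L_\infty$ ball and $\Omega_J$ is an $L_1$ ball. Each ball of the composite $L_1+L_\infty$ penalty of \citet{wang2025} lies between $\frac12\Omega_\kappa$ and $\Omega_\kappa$ for suitable $b$ and $\kappa$.\footnote{When $\kappa=1$, donor-specific bounds on the weights can be absorbed by rescaling columns, and a bounded intercept can be included as a constant donor.}

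Given penalties $\lambda\in(0,\infty)^J$, put $\Lambda=\diag(\lambda)$ and
\begin{equation}\label{eq:ridge}
\widehat\omega_t=\argmin_{\omega\in\RR^J}
\Big\{\sum_{s<t}(y_s-Y_s\omega)^2+(Y_t\omega)^2+\sum_{j=1}^J\lambda_j\omega_j^2\Big\},
\qquad \yh_t=Y_t\widehat\omega_t .
\end{equation}
The term $(Y_t\omega)^2$ shrinks the counterfactual when the current donor outcomes are unlike earlier ones. The weights $\widehat\omega_t$ are not required to lie in $\Omega_\kappa$.

We choose the penalties from the donors alone. The squared weights of any $\omega\in\Omega_\kappa$ belong to $\cV=\{\nu\in[0,b^2]^J:\sum_j\nu_j\le Jb^2/\kappa\}$. Define
\begin{equation}\label{eq:phi}
\Phi=\min_{\lambda\in(0,\infty)^J}
\Big\{\max_{\nu\in\cV}\nu^\top\lambda+M^2\log\det\big(I+Y\Lambda^{-1}Y^\top\big)\Big\}.
\end{equation}
For $\kappa=1$ the first term is $b^2\sum_j\lambda_j$. The criterion diverges when any $\lambda_j$ tends to zero or infinity, so a minimizer $\lh$ exists. We call (\ref{eq:ridge}) with $\lambda=\lh$ the \emph{donor-specific ridge rule}.

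\subsection{Interpretation of the Criterion}

Throughout this subsection $\kappa=1$. For $A\subset\{1,\dots,J\}$, let $Y_A$ consist of the columns in $A$, and put
\[
W=\sum_{A}\Big(\sqrt{\tfrac2\pi}\,\frac bM\Big)^{|A|}\det(Y_A^\top Y_A)^{1/2},
\qquad
\gamma=\sup_{s>0}\frac{\log(1+s)+s/(1+s)}{2\log\big(1+\sqrt{2/\pi}\;s/\sqrt{1+s}\big)} .
\]
The empty set contributes one to $W$. We prove that $\gamma\le1+\pi/8<1.4$; numerically, $\gamma\approx1.359$.

\begin{proposition}\label{prop:det}
For $\kappa=1$ and all $Y$, $b$ and $M$,
\[
2M^2\log W\ \le\ \Phi\ \le\ 2\gamma M^2\log W .
\]
The constant $\gamma$ cannot be reduced.
\end{proposition}

The sum $W$ adds up the volumes spanned by all groups of donors, so nearly collinear groups contribute little. Proposition~\ref{prop:det} says that a program in $J$ variables captures the logarithm of this sum of $2^J$ terms, and that no donor matrix is worse in this respect than the worst single donor. The upper bound is a regularized, non-isotropic counterpart of inequalities of \citet{ball1991} and \citet{hug2011}.

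The next result relates $\Phi$ to factor structure. With $F$ ranging over linear subspaces of $\RR^T$, let
\[
\Psi=\min_F\Big\{M^2\dim F+Mb\sum_{j}\dist(z_j,F)\Big\},
\qquad N=\frac bM\sum_j\|z_j\| .
\]

\begin{proposition}\label{prop:factor}
For $\kappa=1$ and all $Y$, $b$ and $M$,
\[
\Psi/2\le\Phi\le2\Psi\{1+\log(1+N)\}
\qquad\text{and}\qquad \Phi\le2M^2N .
\]
\end{proposition}

Up to a logarithm, $\Phi$ is thus small exactly when the donors are close, on average, to the span of a few common factors.

\medskip
\noindent\textbf{Illustrative Example 1 (bounded donors):}
Let $b=1/J$ and let the entries of $Y$ be bounded by $M$. Then $N\le\sqrt T$, so $\Phi\le2M^2\sqrt T$ for every $J$. Hadamard's inequality gives $\log W\le J\log(1+\sqrt{2T/\pi}/J)$, with equality for orthogonal donors with entries $\pm M$. For such donors, $\Phi$ grows with $J$ until $J$ is of order $\sqrt T$ and then levels off.

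\medskip
\noindent\textbf{Illustrative Example 2 (unequal penalties):}
Let $T\ge4$ be a power of four, $J=T^{3/2}$, $b=1/J$ and $M=1$. Let $T-1$ donors follow the nonconstant columns of a Sylvester--Hadamard matrix, and let the others equal $\one$. Taking $F$ to be the constants gives $\Psi\le2$, so $\Phi=O(\log T)$. With one common penalty $\lambda$, the criterion in (\ref{eq:phi}) is at least $\lambda/J+(T-1)\log(1+T/\lambda)\ge T^{1/4}$. A common penalty can therefore weaken the guarantee by a polynomial factor, even when all donors have the same norm.

\section{Implementation}\label{sec:imp}

\subsection{Reformulation as a Fixed Point}

Problem (\ref{eq:phi}) is convex for every $\kappa$, because the determinant equals $\sum_A\det(Y_A^\top Y_A)\prod_{j\in A}\lambda_j^{-1}$, a sum of log-convex functions. For $\kappa=1$ its first-order condition is $\lambda=\Gamma(\lambda)$, where
\begin{equation}\label{eq:fix}
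\Gamma_j(\lambda)=\frac Mb\Big\{z_j^\top\big(I+Y\Lambda^{-1}Y^\top\big)^{-1}z_j\Big\}^{1/2}.
\end{equation}
This is a ridge version of the equation for $L_1$ Lewis weights \citep{lewis1978}, and the iteration of \citet{cohen2015} applies. Indeed, if $\lambda\le\varrho\lambda'$ coordinatewise with $\varrho\ge1$, then $I+Y\Lambda^{-1}Y^\top\succeq\varrho^{-1}(I+Y\Lambda'^{-1}Y^\top)$, so $\Gamma(\lambda)\le\sqrt\varrho\,\Gamma(\lambda')$. Each iteration therefore at least halves $\max_j|\log(\lambda_j/\lh_j)|$. If every $\lambda_j$ is within a factor $\varrho$ of $\lh_j$, the criterion is at most $\varrho\Phi$.

\begin{algorithm}[h]
\caption{Donor-specific ridge rule for $L_\infty$-bounded weights}
\begin{algorithmic}[1]
\REQUIRE Donor matrix $Y$, the treated unit's outcomes up to date $\tau$, and the ratio $M/b$.
\STATE Set $\lambda_j=(M/b)\|z_j\|$ for $j=1,\dots,J$.
\STATE Repeat $\lambda\leftarrow\Gamma(\lambda)$ until the desired relative accuracy is reached.
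\STATE Compute $\widehat\omega_\tau=\big(\Lambda+\sum_{s\le\tau}Y_s^\top Y_s\big)^{-1}\sum_{s<\tau}Y_s^\top y_s$.
\STATE Return $\widehat\delta_\tau$, the observed outcome at date $\tau$ minus $Y_\tau\widehat\omega_\tau$.
\end{algorithmic}
\end{algorithm}

\subsection{Choosing the tuning parameter}

For given $\kappa$, the penalties depend on $b$ and $M$ only through $M/b$, which sets the relative weight of the two nonnegative terms in (\ref{eq:phi}). Misjudging this ratio by a factor $\varrho\ge1$ changes that weight by $\varrho^2$, so the criterion at the resulting penalties is at most $\varrho^2\Phi$. By Lemma~\ref{lem:vaw}, the criterion bounds the regret at any $\lambda$, optimal or not.

\section{Theoretical Results}\label{sec:theory}

All results hold in finite samples. Assumption~\ref{as:date} is needed only to translate them, through (\ref{eq:mse}), into statements about treatment effects.

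\subsection{Results for Dense Weights}

\begin{theorem}[Minimax regret under an $L_\infty$ bound]\label{thm:dense}
Let $\Omega=\{\omega:\|\omega\|_\infty\le b\}$, and let $T$, $J$, $Y$, $b$ and $M$ be arbitrary. The donor-specific ridge rule satisfies $\EE\Reg(y)\le\Phi$ whenever $\max_t\EE y_t^2\le M^2$. Moreover,
\[
\frac{\Phi}{\gamma(1+\beta+\beta^2)}\le R_2\le\Phi,
\qquad
\frac{\Phi}{\gamma(4+5\beta)^2}\le R_\infty\le\Phi .
\]
\end{theorem}

The lower bounds apply to all rules, including nonlinear rules designed for the particular matrix $Y$. For $\beta\le1$ they give $\Phi/4.2\le R_2\le\Phi$. The analyst can thus compute the unavoidable worst-case excess mean squared error, within a factor of $4.2$, before looking at the treated unit. Some dependence on $\beta$ is necessary in these inequalities: as $b\to\infty$, $\Phi$ diverges, while the rule $\yh_t=0$ shows that $R_2\le TM^2$.

In Example 1, the theorem bounds the excess mean squared error by $2M^2/\sqrt T$ for any number of donors. Together with Proposition~\ref{prop:factor}, it also says when faster rates are possible. For bounded $\beta$, an approximate factor structure among the donors is both sufficient and necessary, up to a logarithmic factor.

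\subsection{Results for General and Sparse Weights}

Let $f(x)=\frac12\operatorname{sech}^2x$, a logistic density. For a compact convex $\Omega$, define
\[
\cH=4M^2\log\int_{\RR^T}\max_{\omega\in\Omega}\prod_{t=1}^Tf\Big(x_t-\frac{Y_t\omega}{2M}\Big)\,dx .
\]
To describe the associated rule, use units in which $M=1$ and write $K=Y\Omega$. For $0\le t\le T$, let
\begin{equation}\label{eq:V}
V_t(y_1,\dots,y_t)=4\log\int_{\RR^{T-t}}\max_{\theta\in K}
\Big[\exp\Big\{\frac14\sum_{s\le t}(2y_s\theta_s-\theta_s^2)\Big\}
\prod_{s>t}f\Big(x_s-\frac{\theta_s}2\Big)\Big]\,dx_{t+1}\cdots dx_T,
\end{equation}
with no integral when $t=T$, and set
\begin{equation}\label{eq:general}
\yh_t=\tfrac14\big\{V_t(y_1,\dots,y_{t-1},1)-V_t(y_1,\dots,y_{t-1},-1)\big\}.
\end{equation}

\begin{theorem}[Minimax regret of a convex weighting scheme]\label{thm:general}
Let $\Omega$ be compact and convex, and suppose that $0\in Y\Omega$ and $\beta\le1$. Then the rule (\ref{eq:general}) has $\Reg(y)\le\cH$ for all $y\in[-M,M]^T$, and
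\[
\cH/300\le R_\infty\le\cH .
\]
\end{theorem}

For the simplex, the hypotheses hold when outcomes are centered at the donor average and the centered donors are bounded by $M$. Each $\yh_t$ equals $Y_t\omega$ for some $\omega\in\Omega$, so the rule does not extrapolate. Its computation requires integrals of log-concave functions. Since $\cH$ is unchanged when the rows of $Y$ are permuted, the time order of the donor outcomes affects $R_\infty$ by at most a constant factor.

Theorem~\ref{thm:general} is restricted to bounded outcomes, whereas Theorem~\ref{thm:dense} is not. The next theorem shows that this difference is real and is governed by the cap on the weights.

\begin{theorem}[Cost of heavy tails]\label{thm:fragile}
Let $\Omega=\Omega_\kappa$ with $1\le\kappa\le J$.
\begin{enumerate}
\item[(a)] For every $Y$, the donor-specific ridge rule has $\EE\Reg(y)\le\Phi$ whenever $\max_t\EE y_t^2\le M^2$, and
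\[
\Phi\le\gamma\sqrt\kappa\,\min\big\{(1+\beta+\beta^2)R_2,\ (4+5\beta)^2R_\infty\big\}.
\]
In particular, $R_2\le113\sqrt\kappa\,R_\infty$ if $\beta\le1$.
\item[(b)] For every $J\ge\kappa$ there are $Y$, $b$ and $M$ with $\beta=1$ and $R_2\ge\frac13\sqrt\kappa\,R_\infty>0$.
\end{enumerate}
If $\kappa\ge3$ and $Y\one=0$, part (a) also holds for the capped simplex $\{\omega\ge0:\one^\top\omega=1,\ \|\omega\|_\infty\le\kappa/J\}$, with $b=\kappa/J$ in (\ref{eq:phi}) and with the constants $\gamma$ and $113$ doubled.
\end{theorem}

For dense weights and $\beta\le1$, competing with the oracle is only a constant factor harder under arbitrary finite-variance shocks than under bounded ones, on every donor matrix. If a single donor may take the whole budget, it can be harder by a factor of order $\sqrt J$. In the example behind (b), the oracle concentrates on donors that happen to match a few large shocks, and no feasible rule can anticipate which donors those are.

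\subsection{Results for Average Treatment Effects}

Let $T=nT_1$, divide the sample into $n$ consecutive blocks of length $T_1$, and suppose that $\tau$ is uniform on the first periods of the blocks. Consider the average effect over the first $T_1$ treated periods. Its estimation error is the error in forecasting the corresponding block mean of $y$. Define regret by (\ref{eq:reg}), with $y$ and $Y$ replaced by their block means. The minimax regrets are then exactly $R_\infty$ and $R_2$ for the $n\times J$ matrix of block means. One inequality holds because block means inherit both bounds on $y$. The other holds because paths that are constant within blocks are admissible. Theorems~\ref{thm:dense}--\ref{thm:fragile} therefore apply to this average effect.

The upper bound also has a version for a fixed date $\tau$. Suppose the untreated panel is strictly stationary, $\EE(y_t^2\mid\text{donors})\le M^2$, and $T-1$ periods are observed on each side of $\tau$. Apply the ridge rule in each of the $T$ windows of length $T$ that contain $\tau$, and average the forecasts of $y_\tau$. The date $\tau$ occupies each position exactly once. By stationarity and Jensen's inequality, the mean squared error is at most $T^{-1}\EE\{\min_{\omega\in\Omega_\kappa}\|y-Y\omega\|^2+\Phi\}$, evaluated on one window. We claim no lower bound in this case.

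\section{Comparison with the \texorpdfstring{$L_\infty$}{L-infinity}-Penalized Estimator}\label{sec:comp}

Without an intercept, the $L_\infty$ estimator of \citet{wang2025} forecasts $y_t$ by $Y_t\widetilde\omega_t$, where
\begin{equation}\label{eq:wxy}
\widetilde\omega_t\in\argmin_\omega\Big\{\frac12\sum_{s<t}(y_s-Y_s\omega)^2+\eta_t\|\omega\|_\infty\Big\}.
\end{equation}
We let $\eta_t\ge0$ and the choice of minimizer depend in any way on the pre-treatment data $(y_s,Y_s)_{s<t}$. This covers cross-validation over pre-treatment periods.

\begin{proposition}\label{prop:fail}
Let $T=3n$ with $n\ge2$, and let $0<\epsilon\le1$. For every such tuning method there is a panel with $J\le4n$ donors and all outcomes in $[-1,1]$ such that equal weights $1/J$ fit $y$ within $\epsilon$ in every period and, under Assumption~\ref{as:date}, the estimator (\ref{eq:wxy}) has mean squared error at least $1/96$. On the same panel, the donor-specific ridge rule with $\kappa=1$, $b=1/J$ and $M=1$ has mean squared error at most $\epsilon^2+2/\sqrt T$.
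\end{proposition}

The $L_\infty$ penalty charges only for the largest weight. Once useful donors have raised that maximum, other donors can reach it at no cost on the basis of very weak evidence. The proposition is a worst-case statement, and it does not cover the composite $L_1+L_\infty$ penalty.

\section{Discussion}\label{sec:disc}

Under a random treatment date, an $L_\infty$ bound on the weights leads to a nearly complete finite-sample theory. Up to a factor depending only on $\beta$, the minimax regret can be computed from the donors, a linear rule attains it, and heavy tails do not increase it. For sparser classes, heavy tails can cost a factor of order $\sqrt\kappa$.

The results have several limits. Optimality refers to regret against weights chosen in hindsight, with the date drawn at random. Under a correctly specified model, other estimators may do better. The constant in Proposition~\ref{prop:det} is sharp, but we do not claim this for the constants in the theorems. For large $\kappa$ we determine $R_2$ only within a factor of order $\sqrt\kappa$. We do not construct confidence intervals, and we report no simulations or applications.

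\appendix

\section{The Ridge Bound and the Determinant Inequality}

Dividing $y$ and $Y$ by $M$ divides $\lh$, $\Phi$, $\Psi$, $\cH$ and all regrets by $M^2$. We therefore set $M=1$ in all proofs. We write $K=Y\Omega$ and $c=\sqrt{2/\pi}$. The first lemma is due to \citet{vovk2001} and \citet{azoury2001}.

\begin{lemma}\label{lem:vaw}
Let $\Omega\subset\Omega_\kappa$ and $\max_t\EE y_t^2\le1$. For every $\lambda$, the rule (\ref{eq:ridge}) satisfies
$\EE\Reg(y)\le\max_{\nu\in\cV}\nu^\top\lambda+\log\det(I+Y\Lambda^{-1}Y^\top)$.
\end{lemma}

\begin{proof}
Put $G_t=\Lambda+\sum_{s\le t}Y_s^\top Y_s$, $g_t=\sum_{s\le t}Y_s^\top y_s$ and $h_t=Y_tG_t^{-1}Y_t^\top\in[0,1)$. Then $\yh_t=Y_tG_t^{-1}g_{t-1}$. The Sherman--Morrison formula gives $G_{t-1}^{-1}\succeq G_t^{-1}+G_t^{-1}Y_t^\top Y_tG_t^{-1}$, so
\[
g_t^\top G_t^{-1}g_t\le g_{t-1}^\top G_{t-1}^{-1}g_{t-1}-\yh_t^2+2y_t\yh_t+h_ty_t^2 .
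\]
Summing over $t$ yields
\[
\sum_t(y_t-\yh_t)^2-\sum_th_ty_t^2\le\|y\|^2-g_T^\top G_T^{-1}g_T
=\min_{\omega\in\RR^J}\{\|y-Y\omega\|^2+\omega^\top\Lambda\omega\}.
\]
The $h_t$ are nonrandom, and $h_t\le-\log(1-h_t)=\log(\det G_t/\det G_{t-1})$. These logarithms sum to $\log\det(I+Y\Lambda^{-1}Y^\top)$. Finally, $\omega^\top\Lambda\omega\le\max_{\nu\in\cV}\nu^\top\lambda$ on $\Omega_\kappa$.
\end{proof}

Consider a \emph{zonotope} $Z=z_0+\sum_j[-r_jz_j,r_jz_j]$, where $z_0\in\RR^T$ and all $r_j>0$. Let $\theta(x)$ be the Euclidean projection of $x$ onto $Z$, and let $e(x)=x-\theta(x)$. Define
\[
W(Z)=(2\pi)^{-T/2}\int \exp\{-\|e(x)\|^2/2\}\,dx,
\]
and let $p_Z$ be the probability density proportional to the integrand. The quantity $W(Z)$ is a rescaled Wills functional, and part (i) below is classical; see \citet{mourtada2023}.

\begin{lemma}\label{lem:zon}
(i) $W(Z)=\sum_A\big(\prod_{j\in A}cr_j\big)\det(Y_A^\top Y_A)^{1/2}$.

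(ii) If $x\sim p_Z$, then $\ell_t=\partial\theta_t/\partial x_t$ exists and lies in $[0,1]$ almost surely. Moreover, $\EE[e_t^2\ell_t]\le\EE\ell_t$ and $\EE[|e_t|\ell_t]\le\EE\ell_t$.
\end{lemma}

\begin{proof}
For $e\in\RR^T$, let $F_e$ be the span of the $z_j$ orthogonal to $e$. Fix a subspace $F$ spanned by columns of $Y$, possibly $\{0\}$, and put $Z_F=\sum_{z_j\in F}[-r_jz_j,r_jz_j]$. The set $\{e:F_e=F\}$ is $F^\perp$ with finitely many proper subspaces removed. It splits into finitely many relatively open cones $C$, on each of which the signs of $e^\top z_j$, $z_j\notin F$, are constant. For $e\in C$, the maximizers of $e^\top\theta$ over $Z$ form the set $z_C+Z_F$, where $z_C=z_0+\sum_{z_j\notin F}r_j\sign(e^\top z_j)z_j$.

A point $x$ has residual $e$ exactly when $x-e$ is such a maximizer. Hence the sets $z_C+Z_F+C$, over all $F$ and $C$, partition $\RR^T$. On each of them, $\theta(x)=z_C+P_F(x-z_C)$, where $P_F$ is the orthogonal projection onto $F$. The cones fill $F^\perp$ up to a null set, so for every measurable $\phi\ge0$,
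\[
\int_{\{x:F_{e(x)}=F\}}\phi(e(x))\,dx=\vol_F(Z_F)\int_{F^\perp}\phi(e)\,de .
\]
It follows that $W(Z)=\sum_F(2\pi)^{-\dim F/2}\vol_F(Z_F)$. The volume of $Z_F$ is the sum of $(\prod_{j\in A}2r_j)\det(Y_A^\top Y_A)^{1/2}$ over the sets $A$ that index a basis of $F$ \citep{shephard1974}. This proves (i).

The same display shows that, given $F_{e(x)}=F$, the residual is standard normal on $F^\perp$. On this event $\ell_t=(P_F)_{tt}$ is constant and $e_t\sim N(0,1-\ell_t)$. This proves (ii).
\end{proof}

Let $S=Y\diag(\lh)^{-1}Y^\top$, with eigenvalues $s_i$, and let $B=(I+S)^{-1/2}$. The first-order condition for (\ref{eq:phi}) provides a vector $\nu\in\cV$ that maximizes $\nu^\top\lh$ and satisfies
\begin{equation}\label{eq:foc}
\sqrt{\nu_j}=\|Bz_j\|/\lh_j>0,\qquad j=1,\dots,J.
\end{equation}
When $\kappa=1$, this vector has $\nu_j=b^2$. By (\ref{eq:foc}), $\nu^\top\lh=\tr(SB^2)$, and so
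\begin{equation}\label{eq:spec}
\Phi=\sum_i\Big\{\log(1+s_i)+\frac{s_i}{1+s_i}\Big\}.
\end{equation}

\begin{lemma}\label{lem:det}
Let $0<\varrho\le1$, and let $Z$ be a zonotope with $r_j=\varrho\sqrt{\nu_j}$. Then $W(Z)\ge\det(I+c\varrho BS)$ and $2\gamma\log W(Z)\ge\varrho\Phi$.
\end{lemma}

\begin{proof}
The Cauchy--Binet formula, the Cauchy--Schwarz inequality and Hadamard's inequality give
\[
\det(Y_A^\top BY_A)\le\det(Y_A^\top Y_A)^{1/2}\det(Y_A^\top B^2Y_A)^{1/2}
\le\det(Y_A^\top Y_A)^{1/2}\prod_{j\in A}\|Bz_j\| .
\]
Multiply by $\prod_{j\in A}(c\varrho/\lh_j)$ and sum over $A$. By (\ref{eq:foc}) and Lemma~\ref{lem:zon}(i), the right side sums to $W(Z)$. The left side is the sum of all principal minors of $c\varrho\diag(\lh)^{-1}Y^\top BY$, which equals
\[
\det\big(I+c\varrho\diag(\lh)^{-1}Y^\top BY\big)=\det(I+c\varrho BS)=\prod_i\Big(1+\frac{c\varrho s_i}{\sqrt{1+s_i}}\Big).
\]
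The second claim follows from $\log(1+\varrho x)\ge\varrho\log(1+x)$ for $x\ge0$, the definition of $\gamma$, and (\ref{eq:spec}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Here $K$ is a zonotope and $W=W(K)$. The upper bound is Lemma~\ref{lem:det} with $\varrho=1$. For the lower bound, note that
\[
x^\top(I+S)^{-1}x=\min_\omega\Big\{\|x-Y\omega\|^2+\sum_j\lh_j\omega_j^2\Big\}\le\|e(x)\|^2+b^2\sum_j\lh_j .
\]
Integrating gives $W\le\exp(b^2\sum_j\lh_j/2)\det(I+S)^{1/2}=\exp(\Phi/2)$.

When $T=J=1$, (\ref{eq:foc}) reads $b|z_1|=s/\sqrt{1+s}$, so $W=1+cs/\sqrt{1+s}$. Every $s>0$ arises for some $b$, which shows that $\gamma$ is sharp.

To bound $\gamma$, put $1+s=e^{2u}$. The defining ratio becomes $\{u+(1-e^{-2u})/2\}/\log(1+2c\sinh u)$. Numerator and denominator vanish at $u=0$, and the ratio of their derivatives is $1+e^{-u}/c-e^{-2u}\le1+1/(4c^2)=1+\pi/8$.
\end{proof}

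\begin{proof}[Proof of Proposition~\ref{prop:factor}]
Let $k=\tr(SB^2)$. By (\ref{eq:foc}) and (\ref{eq:spec}), $k=b\sum_j\|Bz_j\|$ and $\Phi\ge2k$. If $F$ is spanned by the eigenvectors with $s_i>1$, then $\dim F\le2k$ and $\dist(z_j,F)\le\sqrt2\|Bz_j\|$. Thus $\Psi\le(2+\sqrt2)k\le2\Phi$.

Conversely, $SB^2\preceq I$ and $B\preceq I$, so for any $F$,
\[
k=\tr(P_FSB^2)+\sum_j\lh_j^{-1}z_j^\top B^2(I-P_F)z_j\le\dim F+b\sum_j\dist(z_j,F).
\]
Hence $k\le\Psi$. Also, $\sqrt{1+s_i}-1\le\tr(BS)=\sum_j\lh_j^{-1}z_j^\top Bz_j\le N$. Since $\log(1+s)\le\frac s{1+s}\{1+\log(1+s)\}$, (\ref{eq:spec}) gives $\Phi\le2k\{1+\log(1+N)\}$. For the last claim, use $\log\det(I+Y\Lambda^{-1}Y^\top)\le\sum_j\|z_j\|^2/\lambda_j$ and take $\lambda_j=\|z_j\|/b$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:dense} and~\ref{thm:fragile}}

For a random vector $x\in\RR^T$, call a sequence $m$ \emph{predictable} if each $m_t$ is a measurable function of $x_{<t}=(x_1,\dots,x_{t-1})$. Let $\varphi$ be the standard normal density or the density $f$, and let $Z$ be compact and convex. Let $\theta(x)$ be the unique maximizer of $\prod_t\varphi(x_t-\theta_t)$ over $Z$, and let $W_\varphi(Z)$ be the integral of the maximum. Following \citet{shtarkov1987}, draw $x$ from the density $\prod_t\varphi(x_t-\theta_t(x))/W_\varphi(Z)$. For predictable $m$, the product $\prod_t\varphi(x_t-m_t)$ is also a probability density. Nonnegativity of relative entropy gives
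\begin{equation}\label{eq:kl}
\EE\sum_t\log\frac{\varphi(x_t-\theta_t(x))}{\varphi(x_t-m_t)}\ge\log W_\varphi(Z).
\end{equation}
From now on we write
\[
w_t=x_t-m_t,\qquad D_t=\theta_t(x)-m_t,\qquad e_t=x_t-\theta_t(x)=w_t-D_t .
\]
The next lemma turns the unbounded vector $x$ into a bounded path.

\begin{lemma}\label{lem:bounded}
Let $Z\subset[-\epsilon,\epsilon]^T$, and let $x$ and $\theta(x)$ be as above. Let $u$ be a bounded measurable function with
\begin{equation}\label{eq:sign}
\EE[u(x_t-\epsilon)\mid x_{<t}]\le0\le\EE[u(x_t+\epsilon)\mid x_{<t}]\quad\text{for all }t.
\end{equation}
If $a>0$ satisfies $aZ\subset K$ and $a(\epsilon+\sup|u|)\le1$, then
\[
R_\infty\ge a^2\inf_m\sum_t\EE\big[2u(w_t)D_t-D_t^2\big],
\]
where $m$ ranges over predictable sequences with values in $[-\epsilon,\epsilon]$.
\end{lemma}

\begin{proof}
Fix a rule. We may assume $|\yh_t|\le1$, since truncation cannot increase the loss. Construct $y$ recursively. Given $y_{<t}$, let $n_t=\yh_t/a$, let $m_t$ be the point of $[-\epsilon,\epsilon]$ nearest to $n_t$, and set $y_t=a\{m_t+u(w_t)\}$. Then $m$ is predictable and $|y_t|\le1$. Comparing with $a\theta(x)\in K$ gives
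\[
a^{-2}\Reg(y)\ge\sum_t\big\{(n_t-m_t)^2-2(n_t-m_t)u(w_t)+2u(w_t)D_t-D_t^2\big\}.
\]
If $n_t>m_t$ then $m_t=\epsilon$, and if $n_t<m_t$ then $m_t=-\epsilon$. Hence (\ref{eq:sign}) gives $\EE[(n_t-m_t)u(w_t)]\le0$. Take expectations, and note that the supremum of $\Reg$ over $[-1,1]^T$ is at least $\EE\Reg(y)$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $K$ contains $0$ and a zonotope $Z$, then
\[
R_2\ge\frac{2\log W(Z)}{1+\beta+\beta^2},\qquad R_\infty\ge\frac{2\log W(Z)}{(4+5\beta)^2}.
\]
\end{lemma}

\begin{proof}
We have $Z\subset[-\beta,\beta]^T$, and $aZ\subset K$ for $0<a\le1$. Let $x\sim p_Z$. In the normal case, (\ref{eq:kl}) reads
\begin{equation}\label{eq:klg}
\sum_t\EE(w_t^2-e_t^2)\ge2\log W(Z).
\end{equation}
The gradient of $\|e(x)\|^2/2$ is $e(x)$. Integration by parts in $x_t$, with the other coordinates $x_{-t}$ fixed, therefore gives
\begin{equation}\label{eq:ibp}
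\EE[e_tG\mid x_{-t}]=\EE[\partial G/\partial x_t\mid x_{-t}]
\end{equation}
whenever $G$ is locally Lipschitz in $x_t$, and $G$ and its derivative grow at most polynomially.

\emph{Second moments.} Taking $G=x_t$ gives $\EE x_t^2=1+\EE[x_t\theta_t]\le1+\beta(\EE x_t^2)^{1/2}$. Thus $(\EE x_t^2)^{1/2}\le1+\beta$, and substituting back, $\EE x_t^2\le1+\beta+\beta^2$. Put $a^{-2}=1+\beta+\beta^2$ and $y=ax$, so that $\EE y_t^2\le1$. For any rule, $m_t=\yh_t/a$ is predictable. Comparing with $a\theta(x)\in K$ and using (\ref{eq:klg}) gives $\EE\Reg(y)\ge2a^2\log W(Z)$.

\emph{Bounded outcomes.} Put
\[
L=2+4\beta,\qquad v(w)=(1-w^2/L^2)_+,\qquad u(w)=2\{wv(w)-v'(w)\},
\]
with $v'(\pm L)=0$. Then $\sup|u|\le4L/(3\sqrt3)+4/L\le0.77L+2$, so $\beta+\sup|u|\le4+5\beta$. Let $m$ be predictable with $|m_t|\le\beta$, so that $|D_t|\le2\beta$. We drop the index $t$. The derivatives of $w$, $D$ and $e$ in $x_t$ are $1$, $\ell$ and $1-\ell$. Applying (\ref{eq:ibp}) with $G=v(w)$, $v(w)D$, $eD^2$ and $D$ in turn gives
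\begin{align}
\EE[u(w)\mid x_{-t}]&=2\EE[v(w)D\mid x_{-t}],\label{eq:i1}\\
\EE[u(w)D]&=2\EE[v(w)(D^2+\ell)],\label{eq:i2}\\
\EE[e^2D^2]&=\EE[(1-\ell)D^2+2eD\ell]\le\EE D^2+4\beta\,\EE\ell,\label{eq:i3}\\
\EE[eD]&=\EE\ell.\label{eq:i4}
\end{align}
The inequality in (\ref{eq:i3}) uses Lemma~\ref{lem:zon}(ii). Since $D\le0$ when $m=\beta$ and $D\ge0$ when $m=-\beta$, (\ref{eq:i1}) implies (\ref{eq:sign}) with $\epsilon=\beta$.

Next, $w^2\le2e^2+8\beta^2$. By (\ref{eq:i3}) and Lemma~\ref{lem:zon}(ii),
\[
\EE[w^2(D^2+\ell)]\le(2+8\beta+8\beta^2)\,\EE[D^2+\ell]=\tfrac12L^2\,\EE[D^2+\ell].
\]
As $v(w)\ge1-w^2/L^2$, (\ref{eq:i2}) yields $\EE[u(w)D]\ge\EE[D^2+\ell]$. With (\ref{eq:i4}),
\[
\EE[2u(w)D-D^2]\ge\EE[D^2+2\ell]=\EE[D^2+2eD]=\EE[w^2-e^2].
\]
Sum over $t$, and apply (\ref{eq:klg}) and Lemma~\ref{lem:bounded} with $a=1/(4+5\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense} and Theorem~\ref{thm:fragile}(a)]
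Lemma~\ref{lem:vaw} bounds the regret of the ridge rule, so $R_\infty\le R_2\le\Phi$. Let $r_j=\sqrt{\nu_j/\kappa}$, with $\nu$ from (\ref{eq:foc}). Then $r_j\le b$ and $\sum_jr_j\le(J\sum_j\nu_j/\kappa)^{1/2}\le Jb/\kappa$. Hence $Z=\sum_j[-r_jz_j,r_jz_j]\subset K$. Lemma~\ref{lem:det} gives $\Phi\le2\gamma\sqrt\kappa\log W(Z)$, and Lemma~\ref{lem:lower} gives the lower bounds. For $\beta\le1$, note that $81(1+\pi/8)<113$. Theorem~\ref{thm:dense} is the case $\kappa=1$.

The capped simplex lies in $\Omega_\kappa$ with $b=\kappa/J$, so the upper bound is unchanged. Here $r_j\le\sqrt\kappa/J$ and $\sum_jr_j\le1$. For $\zeta\in\prod_j[0,r_j]$, the vector $\omega=\zeta+(1-\one^\top\zeta)\one/J$ is in the capped simplex, because $\sqrt\kappa+1\le\kappa$ for $\kappa\ge3$. Also $Y\omega=Y\zeta$. Thus $K$ contains $0$ and a translate of $Z/2$. Apply Lemma~\ref{lem:det} with $\varrho=1/(2\sqrt\kappa)$, and then Lemma~\ref{lem:lower}.
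\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fragile}(b)]
Take $T=J$, $Y=I$ and $b=M=1$, so $\beta=1$. By part (a), $R_\infty>0$. The rule $\yh_t=0$ has regret at most $2\max_{\omega\in\Omega_\kappa}y^\top\omega$, so $R_\infty\le2J/\kappa$.

Let $q=\lfloor J/\kappa\rfloor\ge J/(2\kappa)$. Let $y$ equal $\pm\sqrt{J/q}$, with independent fair signs, on a uniformly random set of $q$ periods, and zero elsewhere. Then $\EE y_t^2=1$ and $\EE(y_t\mid y_{<t})=0$, so every rule has expected total loss at least $\|y\|^2=J$. The weights $\omega=\sign(y)\in\Omega_\kappa$ have loss $J-2\sqrt{qJ}+q$. Therefore $R_2\ge\sqrt{qJ}\ge J/\sqrt{2\kappa}\ge\sqrt{\kappa/8}\,R_\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

Here $0\in K\subset[-1,1]^T$ and $\cH=4\log W_f(K/2)$. Put $\rho=-\log f$ and $\psi=\rho'=2\tanh$. Then $0<\psi'\le2$ and $|(\log\psi')'|\le2$. If $\xi\sim f$, then $U=\tanh\xi$ is uniform on $[-1,1]$. Hence $\EE|\psi(\xi)|=1$ and $\EE\psi'(\xi)=4/3$.

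\medskip
\noindent\emph{Upper bound.}
Fix $y_{<t}$ and write $V_t(\cdot)$ for the function of the last argument in (\ref{eq:V}). It is convex on $\RR$, because an integral of log-convex functions is log-convex. Changing $y_t$ from $-1$ to $1$ multiplies the bracket in (\ref{eq:V}) by $\exp(\theta_t)$. Thus $\mu=\yh_t$ lies between $\min_K\theta_t$ and $\max_K\theta_t$. In particular, $|\mu|\le1$.

In the integral defining $V_{t-1}$, substitute $x_t=\xi+\mu/2$. Since $\rho''\le2$,
\[
\log\frac{f(x_t-\theta_t/2)}{f(\xi)}\ge U(\theta_t-\mu)-\frac{(\theta_t-\mu)^2}4
=\frac{2(\mu+2U)\theta_t-\theta_t^2}4-U\mu-\frac{\mu^2}4 .
\]
It follows that $\exp(V_{t-1}/4)\ge\EE\exp\{V_t(\mu+2U)/4-U\mu-\mu^2/4\}$. By Jensen's inequality, $V_{t-1}\ge\EE V_t(\mu+2U)-\mu^2$.

The event $U>-\mu$ has probability $(1+\mu)/2$. The conditional mean of $\mu+2U$ is $1$ on this event and $-1$ on its complement. Convexity and $V_t(1)-V_t(-1)=4\mu$ give
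\[
V_{t-1}\ge\frac{1+\mu}2V_t(1)+\frac{1-\mu}2V_t(-1)-\mu^2=\frac{V_t(1)+V_t(-1)}2+\mu^2 .
\]
The right side is the common value at $y_t=\pm1$ of the convex function $V_t(y_t)-2\mu y_t+\mu^2$. Hence $V_t(y_t)-2\yh_ty_t+\yh_t^2\le V_{t-1}$ for all $|y_t|\le1$. Sum over $t$. Since $V_T=\|y\|^2-\min_{\theta\in K}\|y-\theta\|^2$ and $V_0=\cH$, we obtain $\Reg(y)\le\cH$.

\medskip
\noindent\emph{Lower bound.}
Let $\epsilon=1/32$, $d=2\epsilon$ and $Z=\epsilon K$. Draw $x$ as in (\ref{eq:kl}) with $\varphi=f$. Let $m$ be predictable with $|m_t|\le\epsilon$, so that $|D_t|\le d$.

Fix $t$ and condition on $x_{-t}$. Then $m_t$ is constant and $D=D_t$ is a function of $w=w_t$. This function is nondecreasing. To see this, let $s$ and $s'$ be the values of $\theta_t$ at $x_t<x_t'$. Adding the two optimality inequalities gives
\[
\rho(x_t-s)+\rho(x_t'-s')\le\rho(x_t-s')+\rho(x_t'-s),
\]
and strict convexity of $\rho$ forces $s\le s'$.

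The minimizer $\theta(x)$ of $\sum_s\rho(x_s-\theta_s)$ over $Z$ is unique. By the envelope theorem, the conditional density $\pi$ of $w$ satisfies $(\log\pi)'(w)=-\psi(w-D(w))$. The derivative of $\log(\pi/f)$ therefore lies between $\psi(w)-\psi(w+d)<0$ and $\psi(w)-\psi(w-d)>0$. These two functions integrate over $\RR$ to $-4d$ and $4d$, so $\log(\pi/f)$ has oscillation at most $4d$. As $\pi$ and $f$ both integrate to one,
\begin{equation}\label{eq:ratio}
e^{-4d}\le\pi/f\le e^{4d}.
\end{equation}

Write $\psi(w)-\psi(w-D)=kD$ with $k=\int_0^1\psi'(w-sD)\,ds$, so that $e^{-2d}\psi'(w)\le k\le2$. Since $\EE_\pi\psi(w-D)=-\int\pi'=0$,
\begin{equation}\label{eq:mean}
\EE_\pi\psi(w)=\EE_\pi[kD].
\end{equation}
Taking $m_t=\pm\epsilon$ shows that $u=\psi$ satisfies (\ref{eq:sign}).

Let $D_0=D(0)$ and $Q=\EE_\pi|D-D_0|$. By monotonicity, $\psi(w)(D-D_0)=|\psi(w)|\,|D-D_0|$, and on each half-line both factors are nondecreasing in $|w|$. Under $f$, the conditional mean of $|\psi|$ on either half-line is one. Chebyshev's association inequality on each half-line, together with (\ref{eq:ratio}), gives
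\[
\EE_\pi[\psi(w)(D-D_0)]\ge e^{-4d}\,\EE_f|D-D_0|\ge e^{-8d}Q .
\]
By (\ref{eq:mean}) and (\ref{eq:ratio}),
\[
D_0\,\EE_\pi\psi(w)=D_0^2\,\EE_\pi k+D_0\,\EE_\pi[k(D-D_0)]\ge\tfrac43e^{-6d}D_0^2-2dQ .
\]
With $d=1/16$, adding these bounds gives $\EE_\pi[\psi(w)D]\ge0.9D_0^2+0.48Q$. On the other hand, $\EE_\pi D^2\le D_0^2+2dQ=D_0^2+Q/8$. Hence $\EE_\pi D^2\le\frac{10}9\EE_\pi[\psi(w)D]$.

Now remove the conditioning and sum over $t$. Convexity of $\rho$ and (\ref{eq:kl}) give
\[
\sum_t\EE[2\psi(w_t)D_t-D_t^2]\ge\frac89\sum_t\EE[\psi(w_t)D_t]
\ge\frac89\sum_t\EE[\rho(w_t)-\rho(w_t-D_t)]\ge\frac89\log W_f(K/32).
\]
Lemma~\ref{lem:bounded} with $a=32/65$ yields $R_\infty\ge0.215\log W_f(K/32)$.

It remains to compare scales. The set $\{(\theta,r):r\ge0,\ \theta\in rK\}$ is convex, so $\min_{\theta\in rK}\sum_t\rho(x_t-\theta_t)$ is jointly convex in $(x,r)$. Marginals of log-concave functions are log-concave \citep{prekopa1973}. Thus $r\mapsto\log W_f(rK)$ is concave, and it vanishes at $r=0$. It follows that $\log W_f(K/32)\ge\frac1{16}\log W_f(K/2)=\cH/64$, and so $R_\infty\ge\cH/300$. \qed

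\section{Proof of Proposition~\ref{prop:fail}}

Let $q$ be a power of two with $n<q\le2n$. Take vectors $h_1,\dots,h_n\in\{\pm1\}^q$ orthogonal to each other and to $\one$. There are $J=2q$ donors, in two groups of size $q$, and $n$ blocks of three periods. Block $i$ begins with a period in which $Y_t=(0,\epsilon h_i^\top)$ and $y_t=\epsilon$. The following two periods then occur in an order decided by an independent fair coin:
\[
\text{(A)}\quad Y_t=(\one^\top,0),\ \ y_t=\tfrac12;
\qquad\qquad
\text{(B)}\quad Y_t=(0,h_i^\top),\ \ y_t=-\epsilon^2 .
\]
Equal weights have error at most $\epsilon$ in every period. The claim about the ridge rule follows from (\ref{eq:mse}), Theorem~\ref{thm:dense} and Example 1.

For a weight vector $\omega$, let $\alpha_0$ be the sum of its first $q$ entries, and let $\alpha_l$ be the inner product of its last $q$ entries with $h_l$. Let $t$ be the second period of a block $i\ge2$. The pre-treatment sum of squares is
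\[
(i-1)(\tfrac12-\alpha_0)^2+\sum_{1\le l<i}\{\epsilon^2+\epsilon^4+(1+\epsilon^2)\alpha_l^2\}+\epsilon^2(1-\alpha_i)^2 .
\]
Put $r=q\|\widetilde\omega_t\|_\infty$. Then $\widetilde\omega_t$ minimizes this sum over $\|\omega\|_\infty\le r/q$, a set on which $|\alpha_0|\le r$ and $|\alpha_i|\le r$. The feasible vector $(\min(r,\frac12)\one,\ \min(r,1)h_i)/q$ minimizes every term separately. Hence $\widetilde\omega_t$ has $\alpha_0=\min(r,\frac12)$ and $\alpha_i=\min(r,1)\ge\alpha_0$.

If period $t$ is of type (A), the absolute forecast error is $\frac12-\alpha_0$. If it is of type (B), the absolute error is $\alpha_i+\epsilon^2\ge\alpha_0$. The type is independent of the pre-treatment data, so the expected squared error is at least $\frac12\{(\frac12-\alpha_0)^2+\alpha_0^2\}\ge\frac1{16}$. Averaged over the coins, the mean squared error is at least $(n-1)/(48n)\ge1/96$. Some realization of the coins gives the required panel. \qed

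\end{document}
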